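# A short proof of a sufficient condition for local proper efficiency in the Borwein sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiménez and Novo proved that a first-order tangent cone condition implies local proper efficiency in the Borwein sense when the decision space is finite dimensional, the objective is Hadamard directionally differentiable and the ordering cone is pointed with a compact base. We prove their theorem with a single extraction of a subsequence, assuming of the cone only that it is closed. The same device gives a short proof of their result that local Borwein and Ishizuka-Tuan proper efficiency coincide for pointed convex cones with a compact base.

## 1. Introduction

When several objectives are minimised together, a decision may be efficient and yet allow a gain in one objective that is arbitrarily large compared with the losses in the others. Proper efficiency is meant to exclude such decisions. It originates with Kuhn and Tucker [14] and was developed by Geoffrion [6], Borwein [2, 3], Benson [1] and Henig [8], among others.

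Jiménez and Novo [12] introduced two local versions of Borwein's notion. Their main result [12, Theorem 4.5] is a sufficient condition stated in terms of the Hadamard derivative and the tangent cone to the feasible set. Its proof chooses a tangent vector to each of a sequence of shrinking image sets and approximates these vectors by a double sequence. It then selects a diagonal sequence, uses compactness both in the ordering cone and in the decision space, and compares two normalisations. Local efficiency needs a further compactness argument [12, Proposition 3.5].

The shortest alternative that we can assemble from the literature passes through strict, or isolated, minima. The first-order condition gives a linear lower bound on the growth of the objective (Jiménez [11], Jiménez and Novo [13]), and such a bound combined with a linear upper bound gives proper efficiency. Ginchev, Guerraggio and Rocca [7] proved that isolated minimisers are properly efficient for locally Lipschitz maps between Euclidean spaces and closed convex cones. Their work is the closest to ours.

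The proof given here needs neither bound, and it never chooses a tangent vector in the objective space. We show directly that the increments of the objective lie in a closed cone which meets the negative ordering cone only at the origin. Efficiency and properness then follow together.

The ingredients are known. The inequality defining our cones is a form of the super efficiency of Borwein and Zhuang [4]; for its treatment by distance functions see Zaffaroni [15] and [7]. Enlarging the ordering cone is Henig's idea [8] (see also the conic neighbourhoods in [5]), and normalising a sequence of feasible points is the standard way of proving sufficient conditions. Our contribution is the short argument obtained by applying that normalisation to the inequality itself.

Section 2 contains the notation and the cones. Section 3 uses them to reprove the other theorem of Jiménez and Novo [12, Theorem 3.9]. The main theorem is proved in Section 4, and its proof does not depend on Section 3. No result from the literature is used in the proofs.

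## 2. Preliminaries

Throughout, $E_1$ and $E_2$ are real normed spaces, $f:E_1\to E_2$, $x_0\in S\subset E_1$ and $y_0\in Y\subset E_2$. The order on $E_2$ is given by a cone $D$ with $0\in D$. We assume that $D$ is convex, or that it is *pointed* ($D\cap(-D)=\{0\}$), only where this is stated.

We write $y_0\in\operatorname{Min}(Y,D)$, and call $y_0$ *efficient*, if no $y\in Y$ satisfies $y_0-y\in D\setminus(-D)$. The point $x_0$ is a *local efficient solution* of

$$\operatorname{Min}\{f(x):x\in S\}\tag{VP}$$

if $f(x_0)\in\operatorname{Min}(f(S\cap U),D)$ for some neighbourhood $U$ of $x_0$.

The *tangent cone* $T(Y,y_0)$ consists of the limits of sequences $\lambda_k(y_k-y_0)$ with $\lambda_k>0$, $y_k\in Y$ and $y_k\to y_0$. Thus every closed cone containing $Y-y_0$ contains $T(Y,y_0)$.

The map $f$ is *Hadamard directionally differentiable* at $x_0$ if the limit

$$f'(x_0,v)=\lim_{(t,u)\to(0^+,v)}\frac{f(x_0+tu)-f(x_0)}{t}$$

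exists in $E_2$ for every $v\in E_1$.

A *base* of $D$ is a set $\mathscr B\subset D$ with $0\notin\operatorname{cl}\mathscr B$ such that each nonzero element of $D$ is uniquely of the form $\lambda b$ with $\lambda>0$ and $b\in\mathscr B$.

**REMARK 2.1.** If $D$ has a compact base $\mathscr B$, then each bounded sequence in $D$ has a subsequence converging to a point of $D$. In particular, $D$ is closed. Indeed, if $(\lambda_kb_k)$ is bounded, with $\lambda_k\ge0$ and $b_k\in\mathscr B$, then $(\lambda_k)$ is bounded because $0\notin\operatorname{cl}\mathscr B$. Hence both factors converge along a subsequence.

Let

$$\rho(y)=\operatorname{dist}(y,-D)=\inf_{d\in D}\|y+d\|,\qquad K_n=\{y\in E_2:\|y\|\le n\rho(y)\}\quad(n=1,2,\dots).$$

The function $\rho$ is continuous, positively homogeneous and zero on $-D$. Therefore *$K_n$ is a closed cone and $K_n\cap(-D)=\{0\}$.*

**LEMMA 2.2.** *If $Y-y_0\subset K_n$ for some $n$, then $y_0\in\operatorname{Min}(Y,D)$ and $T(Y,y_0)\cap(-D)=\{0\}$.*

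**PROOF.** Both $Y-y_0$ and $T(Y,y_0)$ lie in the closed cone $K_n$, which meets $-D$ only at $0$. ∎

## 3. Local Borwein proper efficient elements

We first compare two notions defined in the objective space.

**DEFINITION 3.1.** (1) (Borwein [3].) We write $y_0\in\operatorname{LBor}(Y,D)$ if $y_0\in\operatorname{Min}(Y\cap V,D)$ for some neighbourhood $V$ of $y_0$ and $T(Y,y_0)\cap(-D)\subset D$.

(2) (Ishizuka and Tuan [10].) We write $y_0\in\operatorname{IT}(Y,D)$ if, for some neighbourhood $V$ of $y_0$,

$$T((Y\cap V)+D,y_0)\cap(-D)\subset D.\tag{3.1}$$

The passage from $Y$ to $Y+D$ is made in [12] by a diagonal selection, followed by separate arguments for a bounded and an unbounded sequence. The same two cases appear in a global setting in [9]. One chain of inequalities can replace them.

**LEMMA 3.2.** *Let $D$ be closed and convex. If $Y-y_0\subset K_n$ for some $n$, then $T(Y+D,y_0)\cap(-D)\subset D$.*

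**PROOF.** For $y\in K_n$ and $d\in D$,

$$\operatorname{dist}(y+d,D)\le\|y\|\le n\rho(y)\le n\rho(y+d),$$

where the last step uses $d+D\subset D$. So the closed cone $\{z:\operatorname{dist}(z,D)\le n\rho(z)\}$ contains $Y+D-y_0$, and hence $T(Y+D,y_0)$. Any point of $-D$ in this cone is at distance zero from $D$, and so belongs to $D$. ∎

**THEOREM 3.3** ([12, Theorem 3.9]). (a) $\operatorname{IT}(Y,D)\subset\operatorname{LBor}(Y,D)$.

(b) *Equality holds when $D$ is pointed and convex and has a compact base.*

**PROOF.** By translation, let $y_0=0$.

(a) This part is argued as in [12]. Let $V$ satisfy (3.1) and put $Z=(Y\cap V)+D$. Since $T(Y,0)=T(Y\cap V,0)\subset T(Z,0)$, we have $T(Y,0)\cap(-D)\subset D$. If $y\in Y\cap V\cap(-D)$, then $ty=y+(1-t)(-y)\in Z$ for $0<t<1$, so $y\in T(Z,0)\cap(-D)\subset D$. Thus $0\in\operatorname{Min}(Y\cap V,D)$.

(b) Let $0\in\operatorname{LBor}(Y,D)$, so that $T(Y,0)\cap(-D)=\{0\}$ by pointedness. By Remark 2.1 and Lemma 3.2, it is enough to find an integer $n$ and a neighbourhood $V$ of $0$ with $Y\cap V\subset K_n$.

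If there are none, choose $y_n\in Y\setminus K_n$ with $\|y_n\|<1/n$ for each $n$. The unit vectors $u_n=y_n/\|y_n\|$ satisfy $\rho(u_n)<1/n$, so $u_n+d_n\to0$ for suitable $d_n\in D$. By Remark 2.1, $d_n\to d\in D$ along a subsequence. Then $-d=\lim u_n$ is a unit vector in $T(Y,0)\cap(-D)$, a contradiction. ∎

## 4. Local proper efficient solutions

We now turn to problem (VP).

**DEFINITION 4.1** ([12, Definition 4.1]). (1) We write $x_0\in\operatorname{Bor}_1(f,S)$ if, for some neighbourhood $U$ of $x_0$,

$$T(f(S\cap U)+D,f(x_0))\cap(-D)=\{0\}.$$

(2) We write $x_0\in\operatorname{Bor}_2(f,S)$ if $x_0$ is a local efficient solution of (VP) and, for some neighbourhood $U$ of $x_0$,

$$T(f(S\cap U),f(x_0))\cap(-D)=\{0\}.$$

Since a cone with a compact base is closed, the next theorem contains [12, Theorem 4.5].

**THEOREM 4.2.** *Let $E_1$ be finite dimensional, let $D$ be a closed cone and let $f$ be Hadamard directionally differentiable at $x_0\in S$. Suppose that*

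$$T(S,x_0)\cap\{v\in E_1:f'(x_0,v)\in-D\}=\{0\}.\tag{4.1}$$

*Then $x_0\in\operatorname{Bor}_2(f,S)$. Moreover, for some $n$ and some neighbourhood $U$ of $x_0$,*

$$f(S\cap U)-f(x_0)\subset K_n.\tag{4.2}$$

**PROOF.** By Lemma 2.2, only (4.2) has to be proved. By translation, let $x_0=0$ and $f(x_0)=0$. If (4.2) fails for all $n$ and $U$, then for each $n$ there is $x_n\in S$ with

$$t_n:=\|x_n\|<\frac1n\qquad\text{and}\qquad\rho(f(x_n))<\frac1n\|f(x_n)\|.$$

The second inequality forces $x_n\ne0$. As $E_1$ is finite dimensional, $x_n/t_n$ converges along a subsequence to a unit vector $v\in T(S,0)$. Along this subsequence, $w_n:=f(x_n)/t_n\to f'(0,v)$ by the definition of the derivative. Dividing the second inequality by $t_n$ gives

$$\rho(w_n)<\frac1n\|w_n\|\to0.$$

Hence $\rho(f'(0,v))=0$. Since $D$ is closed, $f'(0,v)\in-D$, contrary to (4.1). ∎

Solutions of the first type are obtained in [12] when $D$ has a convex compact base. Compactness can be dispensed with here too.

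**COROLLARY 4.3.** *Under the hypotheses of Theorem 4.2, if $D$ is also convex and pointed, then $x_0\in\operatorname{Bor}_1(f,S)$.*

**PROOF.** By (4.2) and Lemma 3.2, $T(f(S\cap U)+D,f(x_0))\cap(-D)\subset D\cap(-D)=\{0\}$. ∎

**REMARK 4.4.** The route through strict minima reaches (4.2) by proving two estimates for $x\in S$ near $x_0$, with constants $\alpha,L>0$:

$$\rho(f(x)-f(x_0))\ge\alpha\|x-x_0\|,\qquad\|f(x)-f(x_0)\|\le L\|x-x_0\|.$$

As $f$ is not assumed to be Lipschitz, each needs a compactness argument. The proof above uses neither estimate. It works with any positive numbers $t_n$ for which a subsequence of $(f(x_n)-f(x_0))/t_n$ converges to a point outside $-D$.

For instance, consider the map $f(x,y)=(x^2+y,x^2-y)$ from [12] at the origin, with $S=\mathbb R^2$ and $D=\mathbb R^2_+$. Both (4.1) and the first estimate fail along $y=0$. However, for $(x,y)\neq(0,0)$ the vector $f(x,y)/(x^2+|y|)$ lies in $[-1,1]^2$ and has largest coordinate $1$. So the same proof, with $t_n=x_n^2+|y_n|$, still gives (4.2).

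Finite dimensionality of $E_1$ cannot be omitted from Theorem 4.2 [12, Example 4.6]. The following variant of [12, Example 4.4(a)] shows that closedness of $D$ cannot be omitted either.

**EXAMPLE 4.5.** Let $E_1=S=\mathbb R$, $E_2=\mathbb R^2$, $D=(\operatorname{int}\mathbb R^2_+)\cup\{0\}$, $f(x)=(-x,-x^2)$ and $x_0=0$. Then $f'(0,v)=(-v,0)$ belongs to $-D$ only when $v=0$, so (4.1) holds. But $f(0)-f(x)\in D\setminus(-D)$ for all $x>0$, so $x_0$ is not a local efficient solution.

## 5. Conclusions

Both theorems of [12] reduce to placing a set of increments inside one of the closed cones $K_n$. For the sufficient condition, with a finite-dimensional decision space and a Hadamard directionally differentiable objective, this takes one sequence and one use of the compactness of the unit sphere. No compactness is needed in the objective space. The result therefore holds for every closed ordering cone, including the positive cones of $\ell^2$ and $C[0,1]$, which have no compact base.

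## References

[1] H. P. Benson, "An improved definition of proper efficiency for vector maximization with respect to cones", *J. Math. Anal. Appl.* **71** (1979) 232–241.

[2] J. M. Borwein, "Proper efficient points for maximizations with respect to cones", *SIAM J. Control Optim.* **15** (1977) 57–63.

[3] J. M. Borwein, "The geometry of Pareto efficiency over cones", *Math. Operationsforsch. Statist. Ser. Optim.* **11** (1980) 235–248.

[4] J. M. Borwein and D. Zhuang, "Super efficiency in vector optimization", *Trans. Amer. Math. Soc.* **338** (1993) 105–122.

[5] F. García-Castaño and M. A. Melguizo-Padial, "Existence and density theorems of Henig global proper efficient points", arXiv:2401.10103 (2024).

[6] A. M. Geoffrion, "Proper efficiency and the theory of vector maximization", *J. Math. Anal. Appl.* **22** (1968) 618–630.

[7] I. Ginchev, A. Guerraggio and M. Rocca, "Isolated minimizers and proper efficiency for $C^{0,1}$ constrained vector optimization problems", *J. Math. Anal. Appl.* **309** (2005) 353–368.

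[8] M. I. Henig, "Proper efficiency with respect to cones", *J. Optim. Theory Appl.* **36** (1982) 387–407.

[9] N. T. T. Huong, "Approximate proper efficiency in vector optimization via Benson's approach", arXiv:2312.01428 (2023).

[10] Y. Ishizuka and H. D. Tuan, "Directionally differentiable multiobjective optimization involving discrete inclusions", *J. Optim. Theory Appl.* **88** (1996) 585–616.

[11] B. Jiménez, "Strict efficiency in vector optimization", *J. Math. Anal. Appl.* **265** (2002) 264–284.

[12] B. Jiménez and V. Novo, "A notion of local proper efficiency in the Borwein sense in vector optimisation", *ANZIAM J.* **45** (2003) 75–89.

[13] B. Jiménez and V. Novo, "First and second order sufficient conditions for strict minimality in nonsmooth vector optimization", *J. Math. Anal. Appl.* **284** (2003) 496–510.

[14] H. W. Kuhn and A. W. Tucker, "Nonlinear programming", in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (University of California Press, Berkeley, 1951) 481–492.

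[15] A. Zaffaroni, "Degrees of efficiency and degrees of minimality", *SIAM J. Control Optim.* **42** (2003) 1071–1086.
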